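# DiagLog: A Cube-Root Law for Exact Recovery in Decoupled Training Pipelines with Bounded Durable Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled pipeline training sends hidden states forward and no gradients backward. The ZeroLock system uses this property to let a failed stage recover alone by replaying buffered inputs. We determine, up to universal constant factors, how far such recovery can be improved. Our model has equally fast executors, independent Poisson failures, a checkpoint time $c$, and a restart delay $R\ge1$, with time measured in update windows. Buffers hold uncoded hidden states and survive failures, and recovery must reproduce the failure-free computation. We prove that every adaptive policy loses a fraction $\Omega(\min\{1,\inf_{\tau\ge R}[c/\tau+\tau\Lambda(\tau)]\})$ of its throughput. Here $\Lambda(\tau)$ is the largest total failure rate of consecutive executors with at most $\tau$ buffer slots between them. We design a policy, DiagLog, that matches this bound whenever each buffer has at least 14 slots. For identical executors with failure rate $\lambda$ and $b\ge14$ slots each, the optimal loss is $\Theta((c^2\lambda/b)^{1/3})$ once failures are rare enough and the pipeline is deep enough. Stage-local recovery loses at least $c/(b+c)$, however rare failures are. Finally, if failures also erase buffers, the throughput of every policy tends to zero as the number of identical executors grows.

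## I. Introduction

A language model that is too large for one edge device can be split into $K$ chunks and trained as a pipeline. Local-objective methods [2] give each chunk its own loss, so that only hidden states pass between devices. Dai et al. [1] build their ZeroLock system on this idea and observe that it also simplifies failure recovery. A failed stage reloads its own checkpoint and replays inputs from a bounded buffer, while the other stages keep their progress. In their three-stage experiment, this cuts recovery time from 2381 ms to 2013 ms compared with global rollback.

That experiment measures one failure. In a long run, the relevant quantity is the *overhead*: the fraction of throughput lost to checkpoints, replay and waiting. Suppose that a checkpoint takes time $c$, each executor fails at rate $\lambda$, and each buffer holds $b$ update windows. Both recovery methods then have a bottleneck.

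- **Depth Bottleneck:** Global rollback treats the pipeline as one machine with failure rate $K\lambda$. The Young–Daly formula [3], [4], still used for language-model training [5], gives a first-order overhead of $\sqrt{2cK\lambda}$. This grows with depth.
- **Buffer Bottleneck:** A stage can recover alone only if it has kept every input since its last checkpoint. It must therefore checkpoint every $b$ windows, even on almost perfectly reliable hardware. Enlarging $b$ spends the memory that decoupling was meant to save.

> **Main Question.** What is the smallest overhead of exact recovery in a decoupled pipeline with bounded buffers?

The following intuition suggests the answer. If checkpoints are $\tau$ windows apart, a failure stalls a stage for time about $\tau$. Each buffer absorbs only $b$ windows of this stall, so about $\tau/b$ neighbors stall as well. Balancing $c/\tau$ against $\lambda\tau^2/b$ gives a cube root. Turning this into a theorem raises three questions.

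- **Q1** Is this loss unavoidable, even for policies that adapt their checkpoints, recompute discarded hidden states, or share buffer space?
- **Q2** Can it be attained when $\tau\gg b$, so that no stage can log its own inputs, and when many failures overlap?
- **Q3** When is ZeroLock's recovery already optimal?

Several ingredients are known. Replay from message logs is classical [6]. Swift [7] applies it to training pipelines and saves space by logging only between groups of machines. Bosilca et al. [8] derive overhead formulas for given coordinated and hierarchical protocols. For stencil codes, Gamell et al. [9] show that the delays of distant local recoveries mask each other, and Fang et al. [10] recompute only the region affected by an error. Replication yields a different departure from square-root scaling [11].

Lines of unreliable machines with finite buffers have also been studied extensively [12]. Our critical-path argument follows the last-passage method that Martin [13] applied to long queueing networks with blocking. In those models the interruptions or service times are given, whereas here they depend on the policy. We know of no earlier lower bound over all recovery policies as a function of buffer size.

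Our contributions, all in the model of Section II-A, are as follows.

- **Lower Bound:** For Q1, we bound the overhead of every policy, for arbitrary failure rates and buffer sizes and also for a dynamically shared buffer pool (Theorem 1).
- **System Design:** For Q2, we propose DiagLog. Each buffer logs a different slice of the windows between two checkpoints, and hidden states still travel only forward. With at least 14 slots per buffer, DiagLog matches the lower bound up to a universal constant (Theorems 2 and 3).
- **Comparison:** For Q3, we consider identical executors with negligible restart losses and overheads below one. Buffers that are $y\ge1$ times smaller than $\sqrt{c/\lambda}$ multiply the overhead of stage-local recovery by order $y$. They multiply the optimal overhead only by order $\min\{y^{1/3},\sqrt K\}$ (Corollary 1 and Proposition 1). We also show that a depth-independent guarantee requires buffers that survive failures (Proposition 2).

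Section II gives the model and the lower bound. Section III presents DiagLog, Section IV compares recovery methods, and Section V concludes.

## II. Recovery Model and Analysis

### A. Recovery Model

**Tasks:** Executors $k=1,\dots,K$ process update windows $n=1,2,\dots$. Task $(k,n)$ is a deterministic map

$$(\omega_k^{n-1},\,h_{k-1}^n)\ \longmapsto\ (\omega_k^n,\,h_k^n).$$

The *chunk state* $\omega_k^n$ consists of the trainable parameters and optimizer state, and $h_k^n$ is the hidden state of the window. The model inputs $h_0^n$ and the initial states $\omega_k^0$ are always available.

A *run* of task $(k,n)$ occupies executor $k$ for one time unit. It reads its inputs at the start and delivers its outputs at the end. An interrupted run delivers nothing. A task may be run repeatedly, and running it is the only way to create its outputs. Recovery is therefore exact. Transfers are instantaneous, and we do not model overlap within a window.

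**Buffers:** Between runs, $h_k^n$ can be kept only in buffer $k$, which feeds executor $k+1$. This buffer has $b_k\ge1$ slots, each holding one hidden state. We also consider a *pool*, in which the only constraint is that all buffers together hold at most $M$ hidden states, where $M\ge K$.

**Checkpoints:** An executor may hold any number of its own chunk states in memory. By spending time $c>0$ on nothing else, it makes one of them durable. Loading a durable state is free.

**Failures:** Executor $k$ fails according to a Poisson process of rate $\lambda_k>0$, independently of the others. A failure interrupts its activity, erases the chunk states in its memory, and keeps it down for the next $R\ge1$ time units. Buffers survive, as they do in the failure experiment of [1].

**Policies:** A policy decides what to run, interrupt, checkpoint and discard. It may be randomized and may use the entire past of all executors, but not future failures. Let $P_k(t)$ be the number of distinct tasks that executor $k$ has completed by time $t$. Then $P_1\ge\dots\ge P_K$. The overhead is

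$$H=\limsup_{T\to\infty}\frac{\mathbb E D}{T},\qquad D=T-P_K(T),$$

and $H^*$ is its infimum over policies. We write $\asymp$ for equality up to universal constant factors, and $O(1)$ for terms bounded independently of $T$.

**Effective Failure Rate:** For an interval $I=[f,l]$ of executors, let $\lambda(I)=\sum_{k=f}^l\lambda_k$ and $B(I)=\sum_{k=f}^{l-1}b_k$. Let $\lambda_{\max}=\max_k\lambda_k$ and $\lambda_\Sigma=\sum_k\lambda_k$. Define

$$\Lambda(\tau)=\max\{\lambda(I):B(I)\le\tau\},\qquad \Lambda_{\rm pool}(\tau)=\lambda_{\max}+\lambda_\Sigma\min\{1,\tau/M\}.$$

Grouping the executors $k\in[f,l]$ by the value of $\lfloor B([f,k])/\tau\rfloor$ shows that

$$\Lambda(m\tau)\le(m+1)\Lambda(\tau)\qquad\text{for integers }m\ge1. \tag{1}$$

Our bounds are expressed through

$$\Phi[F]=\min\Big\{1,\ \inf_{\tau\ge R}\Big(\frac c\tau+\tau F(\tau)\Big)\Big\}.$$

### B. Theoretical Analysis: Cost of a Stall

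A policy with small overhead has little time for anything except new work. We call the first completed run of a task its *first run*, and any later completed run a *repeat*.

**Lemma 1 (Time Budget).** *During $[0,T]$, each executor $k$ completes at most $D$ repeats and at most $D/c$ checkpoints. For any set $A$ of integers, the total time in $[0,T]$ with $P_k(t)\in A$ is at most $|A|+D$.*

*Proof.* Completed first runs occupy executor $k$ for time $P_k(T)\ge T-D$, which gives the first claim. The counter $P_k$ stays at each value $0,\dots,P_k(T)-1$ for at least one time unit. It therefore spends at least $T-D-|A|$ time outside $A$. ∎

Buffer sizes do not directly limit how far one executor can lead another, because a policy may run ahead and discard its outputs. The next lemma shows that doing so is expensive.

**Lemma 2 (Bounded Lead).** *Let $f<l$. Suppose that buffers $f,\dots,l-1$ never hold more than $B$ hidden states in total, where $B\ge l-f$ is an integer. Then the total time in $[0,T]$ with $P_f-P_l\ge4B$ is at most $3D+4B$.*

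*Proof.* Consider such a time $t$, and let $n=P_l(t)$. Suppose first that $n+4B\le P_l(T)$. Executor $f$ has already completed windows $n+1,\dots,n+4B$. At time $t$, at most $B$ of them are in buffers $f,\dots,l-1$, and at most $l-f\le B$ are running on executors $f+1,\dots,l$.

Take any of the remaining windows, of which there are at least $2B$. Executor $l$ completes it during $(t,T]$. Tracing the inputs of that run upstream shows that executor $f$ also completes it during $(t,T]$. That run is a repeat.

Each repeated window arises in this way for at most $4B$ values of $n$. By Lemma 1, there are at most $4BD/(2B)=2D$ such values. At most $4B$ further values satisfy $n+4B>P_l(T)$. Apply the last claim of Lemma 1 to executor $l$ and this set of at most $2D+4B$ values. ∎

When the lead across an interval is usually small, a failure anywhere in the interval stalls its last executor.

**Lemma 3 (Stall Cost).** *Fix a policy, $\tau\ge1$ and $\nu>0$. Suppose that for every $T$ there is an interval $I=[f,l]$ with $\lambda(I)\ge\nu$ for which the expected time in $[0,T]$ with $P_f-P_l>\tau/2$ is at most $T/4+3\,\mathbb ED+O(1)$. Then*

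$$H\ge\tfrac1{24}\min\{1,\ c/\tau,\ \nu\tau\}.$$

*If $\tau\le R$, the term $c/\tau$ can be omitted.*

*Proof.* We may assume that $H<1/24$ and, if $\tau>R$, that $H<c/(8\tau)$.

If $\tau>R$, call executor $k$ *exposed* when all of its durable states, including the initial one, have index at most $P_k-\tau$. If $\tau\le R$, call it exposed at all times. In either case, an exposed executor that fails at time $t$ cannot start window $P_k(t)+1$ during $[t,t+\tau)$.

For $\tau>R$, each durable state prevents exposure at no more than $\lceil\tau\rceil\le2\tau$ values of $P_k$. By Lemma 1, executor $k$ is unexposed for time at most $2\tau(D/c+1)+D$. In both cases, for large $T$, its expected unexposed time is at most $T/4+\mathbb ED+O(1)$.

Go through the failures in time order. *Count* a failure of $k\in I$ at time $t$ if, just before $t$:

1. $P_f-P_l\le\tau/2$;
2. executor $k$ is exposed; and
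3. no failure was counted in the preceding $\tau$ time units.

Let $X$ be the number of counted failures in $[0,T]$. After a counted failure, every first run of executor $l$ that overlaps $[t,t+\tau)$ belongs to a window in $(P_l(t),P_k(t)]$. These runs take total time at most $\tau/2$. The periods $[t,t+\tau)$ are disjoint, and all but at most one lie in $[0,T]$. Hence $D\ge T-P_l(T)\ge(X-1)\tau/2$, that is,

$$\tau X\le2D+\tau. \tag{2}$$

Condition 3 fails for total time at most $\tau X$. Thus, for each $k\in I$ and large $T$, the expected time during which all three conditions hold is at least

$$T-\Big(\frac T4+3\,\mathbb ED\Big)-\Big(\frac T4+\mathbb ED\Big)-2\,\mathbb ED-O(1)\ \ge\ \frac T4-O(1).$$

The conditions depend only on the past. The compensation formula for Poisson processes therefore gives $\mathbb EX\ge\nu T/4-O(1)$. Together with (2), this yields $H\ge\nu\tau/8$. ∎

### C. Theoretical Analysis: Lower Bound for All Policies

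**Theorem 1 (Lower Bound).** *In the model of Section II-A, every policy satisfies $H\ge\Phi[\Lambda]/2448$. With a pool of $M\ge K$ slots, every policy satisfies $H\ge\Phi[\Lambda_{\rm pool}]/2448$.*

*Proof.* Let $F=\Lambda$ or $F=\Lambda_{\rm pool}$, respectively, and fix $\tau\ge R$. We first show that Lemma 3 applies with $\nu=F(\tau)/34$.

*Separate buffers.* By (1), some interval has $B(I)\le\tau/8$ and $\lambda(I)\ge\Lambda(\tau)/9$. If it is a single executor, its lead is zero. Otherwise, Lemma 2 with $B=B(I)$ gives the hypothesis of Lemma 3.

*Pool.* Let $m=\lceil32M/\tau\rceil$ and $k_0=1$. For $1\le i\le m$, let $k_i$ be the least $k$ with $\lambda([1,k])\ge i\lambda_\Sigma/m$. Each interval $[k_{i-1},k_i]$ has failure rate at least

$$\lambda_\Sigma/m\ \ge\ \lambda_\Sigma\min\{1,\tau/M\}/33.$$

The leads across these intervals are nonnegative and sum to $P_1-P_K$. Whenever $P_1-P_K<4M$, at most $8M/\tau\le m/4$ of them exceed $\tau/2$. By Lemma 2, the remaining times have total length at most $3D+4M$. Averaging over $i$ shows that one of these intervals meets the hypothesis of Lemma 3. So does a single executor with rate $\lambda_{\max}$. The larger of the two rates is at least $\Lambda_{\rm pool}(\tau)/34$.

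With $\kappa=1/816$, we have shown that

$$H\ge\kappa\min\{1,\ c/\tau,\ \tau F(\tau)\}\quad(\tau\ge R),\qquad H\ge\kappa\min\{1,\ RF(R)\}>0.$$

If $H\ge\kappa$, we are done. Otherwise, take $\tau=\max\{R,\kappa c/(2H)\}$, so that $c/\tau\le2H/\kappa$. If $\tau=R$, the second inequality gives $\tau F(\tau)\le H/\kappa$. If $\tau>R$, then $\kappa c/\tau=2H>H$, and the first inequality gives the same conclusion. Hence $\Phi[F]\le3H/\kappa$. ∎

Theorem 1 has the form of the Young–Daly trade-off, except that the failure rate now grows with the checkpoint interval. Longer stalls couple more executors together.

## III. System Design

We now construct a matching policy. Throughout this section, $b_k\ge14$ for all $k$.

### A. System Overview

DiagLog has one integer parameter $\tau\ge\max\{R,c\}$. The windows are divided into *epochs* of $\tau$ consecutive windows. Buffer $k$ receives a weight $w_k$, and executor $k$ a position $x_k$:

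$$w_k=\min\{\lfloor b_k/14\rfloor,\ \tau\},\qquad x_1=0,\qquad x_{k+1}=x_k+w_k.$$

*Zone* $j$ consists of the executors with $j\tau\le x_k<(j+1)\tau$. It contains at most $\tau$ executors. Every buffer between two of them has $w_k<\tau$ and hence $b_k\le28w_k$. By (1), each zone has total failure rate at most

$$\bar\nu:=\Lambda(28\tau)\le29\Lambda(\tau). \tag{3}$$

The design uses three techniques. **(I) Elastic Queues** absorb stalls. **(II) Diagonal Logging** spreads one log of each epoch over many small buffers. **(III) Zone Freezing** reserves a bounded region for recovery, so that overlapping recoveries do not conflict.

Fig. 1 shows the log. Later windows of an epoch are logged farther downstream. Each helping executor therefore replays a prefix of the epoch, which it can start from its checkpoint.

```
window in epoch    1  2  3  4
executor 1         .  .  .  .
executor 2         L  .  .  .
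executor 3         x  L  .  .
executor 4         x  x  L  .
executor 5         x  x  x  L
executors 6-8      x  x  x  x
```

*Fig. 1. Replay for zone 1 (executors 5–8) with $\tau=4$ and all $w_k=1$. Tasks marked L read a logged input. Tasks marked x read a recomputed input.*

### B. System Design Details

Buffer $k$ has $w_k+2$ queue slots, $10w_k$ log slots and one replay slot. This fits because $11w_k+3\le14w_k\le b_k$.

**1) Normal Execution:** Each executor runs its tasks in order and checkpoints after each epoch. We call these tasks and checkpoints *normal operations*. The prerequisites of a normal operation are the preceding normal operation of the same executor and, for task $(k,n)$, the tasks

$$(k-1,n)\qquad\text{and}\qquad(k+1,\ n-w_k-2),$$

whenever they exist. An operation starts as soon as its prerequisites are complete and its executor is not frozen. An interrupted operation is restarted by the same rule. A hidden state stays in the queue until the next executor has completed that window. The queue never overflows, because

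$$P_k-P_{k+1}\le w_k+2\le3w_k. \tag{4}$$

**2) Diagonal Logging:** Buffer $k$ logs window $n$ if $[x_k,x_{k+1})$ contains an integer congruent to $n-1$ modulo $\tau$. It keeps the entry while $n>P_k-10\tau$. It logs $w_k$ of every $\tau$ consecutive windows, so $10w_k$ slots suffice.

For a zone $j\ge1$, let $\ell_j(n)$ be the buffer $\ell$ with

$$x_\ell\ \le\ (j-1)\tau+\big((n-1)\bmod\tau\big)\ <\ x_{\ell+1}. \tag{5}$$

This buffer logs window $n$, and $\ell_j(n)$ is nondecreasing within each epoch. Set $\ell_0(n)=0$, which stands for the model input.

**3) Failure Recovery:** Time is divided into *rounds* of length $25\tau$. A failure in zone $i$ immediately freezes zones $i-1$, $i$ and $i+1$ until the end of the next round. Frozen executors interrupt their normal operations but keep any chunk state they hold.

A zone is *pending* in a round if, at the start of the round, one of its executors $k$ lacks its current state $\omega_k^{P_k}$. The first $\tau$ time units of the round are left for restarts. Pending even zones replay during the next $12\tau$ time units, and pending odd zones during the last $12\tau$.

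To replay zone $j$, take in turn each epoch $E$ that contains $P_k$ for some executor $k$ of the zone. With $l_j$ denoting the last executor of the zone, run the tasks

$$\{(k,n):\ n\in E,\ \ \ell_j(n)<k\le l_j,\ \ n\le P_k\}. \tag{6}$$

They run as a wavefront, in which the start time of $(k,n)$ is $k+n$ plus a constant. A replay is abandoned if a failure occurs in zone $j-1$ or $j$.

**Lemma 4 (Recovery Correctness).** *This schedule is feasible. Every executor that is not frozen is up, holds its current state, and is not used by any replay.*

*Proof.* We first check a single replay of zone $j$, assuming that zones $j-1$ and $j$ are frozen and up.

*Executors and time.* By (5), executor $\ell_j(n)+1$ lies in zone $j-1$ or $j$, and every executor of zone $j$ has index greater than $\ell_j(n)$. Thus (6) uses only zones $j-1$ and $j$, which have at most $2\tau$ executors. One epoch takes time at most $3\tau$. By (4), the counters within zone $j$ differ by less than $3\tau$, so there are at most four epochs. The replay fits in time $12\tau$. For every executor $k$ of zone $j$ with $P_k\ge1$, it includes task $(k,P_k)$, whose output state the executor keeps.

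*Chunk states.* Let $(k,n)$ belong to (6). If $n$ is the first window of $E$, then $n\le P_k$ implies that $\omega_k^{n-1}$ is durable. Otherwise $\ell_j(n-1)\le\ell_j(n)<k$, so $(k,n-1)$ also belongs to (6).

*Hidden states.* If $k-1>\ell_j(n)$, then $(k-1,n)$ belongs to (6), because $P_{k-1}\ge P_k$. Its output passes through the replay slot. If $k-1=\ell_j(n)=0$, the input is always available.

In the remaining case, the input was logged in buffer $\ell=\ell_j(n)$. Let $k'$ be an executor of zone $j$ with $P_{k'}\in E$. By (5), $x_\ell\ge x_{\ell+1}-\tau>(j-2)\tau$, so $x_{k'}-x_\ell<3\tau$. Then (4) gives $P_\ell-P_{k'}<9\tau$. Hence $n>P_{k'}-\tau>P_\ell-10\tau$, and the entry is still in the log.

We next prove by induction on $m$ that *if zone $j$ is pending in round $m+1$, then zone $j-1$ or $j$ had a failure in round $m$*. Such a failure freezes both zones throughout round $m+1$.

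No zone is pending in the first round. Suppose that zones $j-1$ and $j$ have no failure in round $m$. If zone $j$ was not pending in that round, it remains intact. If it was pending, both zones were frozen throughout the round by induction. Their executors were up after the first $\tau\ge R$ time units. Simultaneous replays use disjoint zones, so the replay of zone $j$ succeeded. This proves the claim.

Pending zones and their helpers are therefore frozen for the whole round. An executor that fails during a round is frozen from that moment until after its restart. The lemma follows. ∎

### C. Overhead Analysis

In a deep pipeline, some zone is frozen almost all the time. To obtain a bound independent of $K$, we show that a chain of dependencies pays for moving between distant failures.

**Theorem 2 (DiagLog Overhead).** *There is a universal constant $C$ such that, if all $b_k\ge14$ and $\tau\ge\max\{R,c\}$ is an integer, DiagLog satisfies*

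$$H\le\frac c\tau+C\,\tau\Lambda(\tau).$$

*Proof.* Fix $T$ and let $N=P_K(T)+1$. Task $(K,N)$ completes after time $T$. It completes almost surely, because arbitrarily long failure-free periods occur. Starting from this task, repeatedly move to the prerequisite that completed last. This ends at task $(1,1)$.

Read forward, the result is a path of normal operations. Assign to each operation the period from the completion of its predecessor on the path to its own completion, starting at time 0. These periods cover $[0,T]$. Let $\pi(s)$ be the executor of the operation assigned to time $s$.

*Work on the path.* From a task $(k,n)$, the next task on the path is one of:

- $(k,n+1)$, possibly after a checkpoint;
- $(k+1,n)$;
- $(k-1,\ n+w_{k-1}+2)$.

Suppose there are $u$ moves of the third kind, and their weights $w_{k-1}$ sum to $W$. Then there are $u+K-1$ moves of the second kind and $N-1-W-2u$ of the first. The path therefore contains $N+K-1-W$ tasks. Its window index never decreases, so it contains at most $N/\tau$ checkpoints. The total variation of the position $x_{\pi(s)}$ along the whole path is $V=2W+x_K$.

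*Waiting on the path.* The *shadow* of a failure at time $t$ in zone $z$ consists of zones $z-1,z,z+1$ during $[t-\tau,\,t+50\tau]$. It covers the resulting freeze. It also covers every attempt interrupted by that freeze, since operations last at most $\tau$.

By Lemma 4, at each time the path is either in the successful attempt of an operation or in a shadow. Let $U$ be its time in shadows during $[0,T]$. Then

$$T\le N\Big(1+\frac c\tau\Big)+K+\frac{x_K}2+U-\frac V2. \tag{7}$$

Divide time into half-open blocks of length $51\tau$. At least $U/(51\tau)$ blocks contain a time in $[0,T]$ at which the path is in a shadow. Choose $r\ge U/(102\tau)$ of these blocks with equal parity. In each, choose such a time $s_i$ and a failure that casts the shadow, with time $t_i$ and zone $z_i$.

Since $s_{i+1}-s_i>51\tau$, we have $t_1<\dots<t_r\le T+\tau$. Also $x_{\pi(s_i)}\in[(z_i-1)\tau,(z_i+2)\tau)$, so $V\ge\tau\sum_{i<r}(|z_{i+1}-z_i|-3)$. It follows that $U-V/2\le\tau Y$, where

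$$Y=\max\Big(104\,r-\frac12\sum_{i<r}|z_{i+1}-z_i|\Big).$$

The maximum is over all time-ordered sequences of failures in $[0,T+\tau]$, including the empty sequence.

*Summing over failure sequences.* By (3), the expected number of time-ordered sequences with prescribed zones $z_1,\dots,z_r$ is at most $(\bar\nu(T+\tau))^r/r!$. There are at most $K$ choices of $z_1$, and $\sum_{d\in\mathbb Z}e^{-|d|/208}\le417$. Bounding the maximum by a sum gives

$$\mathbb E\,e^{Y/104}\le1+K\sum_{r\ge1}\frac{\big(417e\,\bar\nu(T+\tau)\big)^r}{r!}\le K\exp\big(417e\,\bar\nu(T+\tau)\big).$$

By Jensen's inequality, $\mathbb EY\le104\cdot417e\,\bar\nu T+O(1)$.

Finally, $N=T-D+1\le T+1$, so (7) gives $D\le cT/\tau+\tau Y+O(1)$. Take expectations, divide by $T$, and use (3). ∎

The proof gives $C<4\times10^6$. We have not optimized this constant, so Theorem 2 should be read as a scaling law.

## IV. Comparison of Recovery Methods

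### A. Optimal Overhead

**Theorem 3 (Optimal Overhead).** *In the model of Section II-A:*

1. *If all $b_k\ge14$, then $H^*\asymp\Phi[\Lambda]$.*
2. *With a pool of $M\ge28K$ slots, $H^*\asymp\Phi[\Lambda_{\rm pool}]$. DiagLog attains this order with the fixed allocation $b_k=14+\lfloor M\lambda_k/(2\lambda_\Sigma)\rfloor$.*

*Proof.* Theorem 1 gives both lower bounds. For the first upper bound, note that $H^*\le1$. If a real $\tau\ge R$ satisfies $c/\tau+\tau\Lambda(\tau)<1$, then $\tau>c$. Apply Theorem 2 with $\lceil\tau\rceil\le2\tau$, and use (1).

The allocation in the second claim uses at most $M$ slots and satisfies $b_k\ge M\lambda_k/(2\lambda_\Sigma)$. Thus $B(I)\le\tau$ implies $\lambda(I)\le\lambda_{\max}+2\lambda_\Sigma\tau/M$. Since also $\lambda(I)\le\lambda_\Sigma$, we have $\Lambda\le2\Lambda_{\rm pool}$, and the first claim applies. ∎

Dynamic sharing of buffer space therefore gains at most a constant factor over allocating it once, in proportion to the failure rates.

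From now on, the executors are *identical*: $\lambda_k=\lambda$ and $b_k=b$.

**Corollary 1 (Cube-Root Law).** *For identical executors with $b\ge14$,*

$$H^*\asymp\min\Big\{1,\ \ \sqrt{c\lambda}+\min\Big\{\sqrt{cK\lambda},\ \Big(\frac{c^2\lambda}b\Big)^{1/3}\Big\}+\lambda R\min\Big\{K,\ 1+\frac Rb\Big\}\Big\}. \tag{8}$$

*In particular, let $\tau_*=(cb/\lambda)^{1/3}$. If $\max\{b,R,c\}\le\tau_*\le Kb$, then $H^*\asymp(c^2\lambda/b)^{1/3}$.*

*Proof.* Here $\Lambda(\tau)=\lambda\min\{K,1+\lfloor\tau/b\rfloor\}$, so

$$\tau\Lambda(\tau)\asymp\lambda\tau+\min\{K\lambda\tau,\ \lambda\tau^2/b\}.$$

For nondecreasing $g\ge0$, let $\psi(g)=\inf_{\tau>0}(c/\tau+g(\tau))$. Clearly $\psi(\min\{g_1,g_2\})=\min\{\psi(g_1),\psi(g_2)\}$. Using the smaller of two near-optimal values of $\tau$ shows that $\psi(g_1+g_2)\asymp\psi(g_1)+\psi(g_2)$. Replacing $\tau$ by $\max\{\tau,R\}$ shows that the infimum over $\tau\ge R$ has order $\psi(g)+g(R)$. Since $\psi(a\tau)\asymp\sqrt{ca}$ and $\psi(a\tau^2)\asymp(c^2a)^{1/3}$, Theorem 3 gives (8).

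Under the last conditions, the cube root equals $c/\tau_*=\lambda\tau_*^2/b\le1$. It lies between $\sqrt{c\lambda}$ and $\sqrt{cK\lambda}$, and the restart term is at most twice as large. ∎

For fixed $c$, $R$ and $b$, these conditions hold when $\lambda$ is small and $K\ge(c/(\lambda b^2))^{1/3}$. Beyond that depth, additional executors change the optimal overhead by at most a constant factor.

### B. Stage-Local Recovery

Call a policy *stage-local* if, at all times, the input buffer of each executor $k\ge2$ holds every window after its highest-index durable state and up to $P_k$. This is what allows the failed stage alone to roll back, as in ZeroLock.

**Proposition 1 (Stage-Local Overhead).** *For $K\ge2$ identical executors, every stage-local policy has $H\ge c/(b+c)$. If $b\ge14\lceil R\rceil$, the best stage-local overhead has order*

$$\min\{1,\ \sqrt{c\lambda}+c/b+\lambda R\}.$$

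*Proof.* Each checkpoint raises the highest durable index of executor $K$ by at most $b$, and this index is always at least $P_K-b$. The executor has therefore completed at least $P_K(T)/b-1$ checkpoints by time $T$. Hence $T\ge P_K(T)(1+c/b)-c$, which gives the first claim. Corollary 1 supplies the other terms of the lower bound.

For the upper bound, choose the integer $\tau\in[\lceil R\rceil,\lfloor b/14\rfloor]$ closest to $\sqrt{c/\lambda}$. Then $c/\tau+\lambda\tau$ is at most a constant multiple of $\sqrt{c\lambda}+c/b+\lambda R$. If $\tau<c$, the claim follows from $H\le1$. Otherwise, run DiagLog. All weights equal $\tau$, so every buffer logs every window. By (4) and the retention rule, the policy is stage-local. Theorem 2 applies with $\Lambda(\tau)=\lambda$. ∎

Table I summarizes the comparison. Stage-local recovery is order-optimal once each buffer can hold the Young–Daly interval of a single executor. With smaller buffers, it can be improved by an unbounded factor.

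*Table I. Order of the overhead for $y=\sqrt{c/\lambda}/b\ge1$ and $b\ge14\lceil R\rceil$, when restart losses are negligible and the entries are below one.*

| Method | Overhead |
|---|---|
| Global rollback [3], [4] | $\sqrt K\cdot\sqrt{c\lambda}$ |
| Best stage-local recovery | $y\cdot\sqrt{c\lambda}$ |
| DiagLog, and the lower bound for all policies | $\min\{\sqrt K,\ y^{1/3}\}\cdot\sqrt{c\lambda}$ |

For example, take $c=R=1$, $b=14$ and $\lambda=1/K$. The pipeline suffers one failure per time unit on average, so stopping all of it at each failure loses a constant fraction of the throughput. Every stage-local policy loses at least $1/15$. DiagLog loses $\Theta(K^{-1/3})$, and no policy achieves a smaller order.

### C. Buffers That Do Not Survive Failures

We finally show that the durability assumption cannot be dropped from Theorem 3. A related limitation of bounded local memory appears in the capacity of long line networks [14].

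**Proposition 2 (Volatile Buffers).** *Consider $K\ge2$ identical executors, and suppose that a failure also empties the executor's input buffer. For every policy and every integer $m\ge1$,*

$$1-H\le\frac{b+1}m+\frac1{(K-1)\,p},\qquad p=(1-e^{-\lambda/2})^{2m}.$$

*Thus, for fixed $b$ and $\lambda$, the throughput $1-H$ is $O(1/\log K)$.*

*Proof.* An executor $k\ge2$ *holds* window $n$ if $h_{k-1}^n$ is in its input buffer or it is running $(k,n)$. Each executor holds at most $b+1$ windows at a time.

Take an integer $T$, and consider pairs $(n,t)$ with $t\in\{0,\dots,T-1\}$. A window that has left the pipeline was held throughout a period of length at least $K-1$. So at least $(K-1)P_K(T)$ pairs have a holder. At most $T(K-1)(b+1)/m$ pairs have more than $m$ holders. Call a pair *thin* if its set $A$ of holders satisfies $1\le|A|\le m$.

Call a thin pair *erased* if every executor in $A$ fails during $(t,t+\frac12)$, and the immediate successor of each of them, where one exists, fails during $(t+\frac12,t+1)$. Given the past, this has probability at least $p$.

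Suppose that the pair is erased. Any run of window $n$ on an executor $k\ge2$ that completes during $(t,t+1]$ was in progress at time $t$. It therefore lies on an executor in $A$ and completes before $t+\frac12$. Its output is then destroyed by the failure of the successor. Hence window $n$ has no holder at time $t+1$, unless executor 1 completes it during $(t,t+1]$.

Executor 1 must thus complete window $n$ between any two erased pairs for that window, and also before the first. It completes at most $T$ runs in total. Consequently,

$$p\,(K-1)\Big(\mathbb EP_K(T)-\frac{T(b+1)}m\Big)\le T,$$

which proves the inequality. For the last claim, take the largest $m$ with $p\ge(K-1)^{-1/2}$. ∎

## V. Conclusion

For equally fast executors with independent Poisson failures and durable buffers of at least 14 slots, we determined the optimal overhead of exact recovery up to universal constants. It follows a Young–Daly trade-off in which the failure rate is that of the executors a stall can reach. For identical executors with rare failures, a deep pipeline therefore obeys a cube-root law. ZeroLock's stage-local recovery is order-optimal with large buffers. With small buffers, diagonal logging improves on it by an unbounded factor, and no policy improves further by more than a constant.

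Our constants are large, and we have not implemented DiagLog. Sharp constants, unequal executor speeds, coded storage, and the optimal overhead with volatile buffers remain open.

## VI. Use of AI Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.
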